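# RANDOMIZATION SEPARATES ORDINAL FROM NUMERICAL PREDICTIONS IN NON-CLAIRVOYANT SCHEDULING: A SHARP CONSTANT, AND CONSISTENCY 7/5 AT ROBUSTNESS TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of total completion time on one machine when job sizes are hidden and an untrusted prediction is supplied. The prediction is *numerical* if it estimates the sizes and *ordinal* if it only ranks them. An algorithm's *consistency* is its worst ratio to the optimum under correct predictions, and its *robustness* is its worst ratio under arbitrary ones. For deterministic algorithms the optimal trade-off is known, and it is the same for both kinds of prediction. Consistency $1+\varepsilon$ costs robustness about $\varepsilon^{-1/2}$, and the best possible robustness, two, forces consistency two.

We show that randomization changes both ends of this trade-off. With numerical predictions, the optimal consistency at robustness $R$ is $1+(\frac3{40}+o(1))R^{-3}$. With ordinal predictions, the corresponding constant lies between $\frac3{20}$ and $\frac{27}{128}$. A ranking therefore no longer suffices: asymptotically, it at least doubles the excess cost. At the other end, we give an ordinal algorithm that is exactly $2$-robust and $\frac75$-consistent. Under a correct ranking of $n$ jobs, its expected cost exceeds the optimum by at most $1+\log_2 n$ times the total size of the jobs.

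## 1 INTRODUCTION

A single machine must process $n$ jobs, and the cost of a schedule is the sum of their completion times. With known sizes, running the shortest job first is optimal (Smith, 1956). In the *non-clairvoyant* problem a size is revealed only when its job finishes. Round Robin is then $2$-competitive, and no smaller constant is possible even with randomization (Motwani et al., 1994).

In the *learning-augmented* problem the algorithm also receives predicted sizes (Kumar et al., 2018) or a predicted order (Lindermayr & Megow, 2022). It should be nearly optimal when the prediction is correct and keep a bounded ratio when it is not.

**The known trade-off.** Wei & Zhang (2020) showed that a deterministic $(1+\varepsilon)$-consistent algorithm has robustness $\Omega(\varepsilon^{-1/2})$. Anonymous (2026) matched this order from a ranking alone, with robustness $\min\{2/\sqrt\varepsilon,\,2+1/\sqrt\varepsilon\}$. Li et al. (2026) gave near-optimal deterministic bounds for each $n$. Benomar & Perchet (2026) proved that the optimal deterministic consistency at robustness $R>2$, for either kind of prediction, is
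$$c(R)=R\Big(1-\big(1-\tfrac{R+2}{R^2}\big)^{R/(R+2)}\Big).$$
This behaves as $1+R^{-2}$ for large $R$ and tends to $2$ as $R\downarrow2$. They also gave a randomized numerical algorithm with robustness $(3\varepsilon)^{-1/2}+O(1)$. Its most robust guarantee is robustness about $2.081$ at consistency about $1.585$. They left open the randomized frontier, and whether randomization helps at all with a ranking.

**The sharp constant.** We determine the leading term of the randomized numerical frontier. The least robustness at consistency $1+\varepsilon$ is
$$(1+o(1))\Big(\frac{3}{40\,\varepsilon}\Big)^{1/3}\approx0.422\,\varepsilon^{-1/3}$$
(Corollary 10). Our algorithm, *Sentinel*, follows the prediction and gives a little advance service to one random later job. If that job finishes, the prediction is refuted and Round Robin takes over.

**Ordinal predictions no longer suffice.** With a ranking, the least robustness is asymptotically between $0.531\,\varepsilon^{-1/3}$ and $0.596\,\varepsilon^{-1/3}$ (Corollary 10). So randomization helps with a ranking, but it helps strictly more with sizes. Sizes tell the algorithm in advance how much to test. With only a ranking it must test while it works, and it detects errors later.

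**Robustness two.** A second ordinal algorithm is $2$-robust and $\frac75$-consistent (Theorem 13). In contrast, every deterministic $2$-robust algorithm has consistency $2$. The closest earlier result is the sampling-based combination of Benomar et al. (2025). It has consistency $1+o(1)$ and robustness $2+o(1)$ on instances whose largest size is $o(n^{-5/3}\mathrm{OPT})$. Ours has robustness exactly $2$ on all instances, and consistency $1+o(1)$ as soon as the largest size is $o(\mathrm{OPT}/(n\log n))$. Their method also benefits from inexact predictions, which we do not treat.

**Proof overview.** The optimum controls the squared $L^2$ norm of the profile $N(z)$, the number of jobs larger than $z$. The probability that a test raises no alarm is at most a linear functional of $N$, so Cauchy–Schwarz bounds it in terms of $\sqrt{\mathrm{OPT}}$. We choose the test to make this step asymptotically tight for independent uniform sizes whose ranges are inversely proportional to the predicted rank. That same distribution gives the lower bound. At robustness two we instead use logarithmically many sentinels, and pay for undetected errors from the gap between Round Robin's cost and $2\,\mathrm{OPT}$.

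Several ingredients come from earlier work. Im et al. (2021), Dinitz et al. (2022) and Benomar et al. (2025) sample jobs to assess a prediction. The Cauchy–Schwarz bound on size profiles is used by Anonymous (2026). Li et al. (2026) and Benomar & Perchet (2026) return to Round Robin at the first mismatch, and the latter also use a random amount of advance service and account for cost by layers. Our lower bound is a randomized refinement of the first-completion adversary of Wei & Zhang (2020).

## 2 PRELIMINARIES

This section fixes the model and collects the facts we need about the optimum. Complete proofs of all new statements are in Appendix A.

**The problem.** Jobs $1,\dots,n$ have sizes $p_j>0$ and are present at time $0$. The machine has unit speed and can be shared and preempted freely. Job $j$ completes at the time $C_j$ when its service reaches $p_j$. We write $\mathrm{ALG}=\sum_jC_j$, and $\mathrm{OPT}$ for the least possible value. An algorithm sees only $n$, the prediction, its random bits and the completions so far.

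**Predictions.** Jobs are always numbered in *predicted* order, and $m_i=n-i+1$. An ordinal prediction is this numbering, and it is correct if $p_1\le\dots\le p_n$. A numerical prediction is a vector $0<y_1\le\dots\le y_n$, and it is correct if $p=y$. We put $p_0=y_0=0$.

**Consistency and robustness.** The instance and the prediction are fixed before the random bits are drawn. An algorithm is *$R$-robust* if $\mathbb E\,\mathrm{ALG}\le R\cdot\mathrm{OPT}$ always. It is *$c$-consistent* if $\mathbb E\,\mathrm{ALG}\le c\cdot\mathrm{OPT}$ whenever the prediction is correct. Let $1+\varepsilon_{\rm num}(R)$ and $1+\varepsilon_{\rm ord}(R)$ be the infimum consistency of $R$-robust randomized algorithms in the two models.

**Pairwise delays.** Let $D_{i,j}$ be the service of job $i$ at time $C_j$. For a nonnegative vector $u$, let $|u|=\sum_iu_i$.

**Lemma 1 (Pairwise decomposition, Motwani et al., 1994).** *Every schedule has $\mathrm{ALG}\ge|p|+\sum_{i<j}(D_{i,j}+D_{j,i})$, with equality if it never idles. Moreover $\mathrm{OPT}=|p|+\sum_{i<j}\min\{p_i,p_j\}$, and Round Robin costs $2\,\mathrm{OPT}-|p|$.*

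**Layers.** Put $N_u(z)=\#\{i:u_i>z\}$ and
$$G(u)=\sum_{i,j}\min\{u_i,u_j\}=\int_0^\infty N_u^2,\qquad \Phi(u)=\frac{|u|+G(u)}2=\int_0^\infty\frac{N_u(N_u+1)}2 .$$
Thus $\mathrm{OPT}=\Phi(p)$. The function $\Phi$ is monotone, is at least $|u|$, and is superadditive under concatenation of vectors. The *part of $u$ in a layer* $(a,b]$ is the vector whose $i$th entry is the length of $(0,u_i]\cap(a,b]$.

**Lemma 2 (Layer inequalities).**

*(a) If disjoint layers cover $(0,\max_iu_i]$, then $\Phi(u)$ is the sum of the values of $\Phi$ on the parts of $u$.*

*(b) If all $u_i\le\Delta$, where $\Delta>0$, then $G(u)\ge|u|^2/\Delta$.*

*(c) For $d>0$ and nonnegative $u,w$, we have $\sum_{i,j}\min\{u_i,w_j/d\}\le(G(u)+G(w))/(2\sqrt d)$.*

Part (c) is a two-vector form of the min-kernel inequality of Anonymous (2026).

## 3 THE SENTINEL ALGORITHM

Section 3.1 defines the numerical and ordinal versions together. Section 3.2 gives the properties of the distribution behind the sharp constant.

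### 3.1 THE ALGORITHM

The parameter $\lambda$ exceeds a sufficiently large absolute constant, and $\gamma=\lambda^{-1/2}$. All constants in $O(\cdot)$ are absolute.

**Blocks.** Draw $\theta$ uniformly from $[0,1)$. A *block* is a maximal interval of jobs on which $\lfloor\theta+(\ln m_i)/\gamma\rfloor$ is constant. For a block $I$, write $f$ and $l$ for its first and last jobs, and put $m=m_f$. Then
$$m_l>(1-\gamma)m,\qquad l-f<\gamma m.\tag{1}$$
The block's *layer* is $(y_{f-1},y_l]$, of height $\Delta=y_l-y_{f-1}$. In the ordinal model we define $y_i=\max_{j\le i}p_j$, for use in the analysis only. In both models the prediction is then correct exactly when $p=y$.

**Sentinels.** A block with $m\le\lambda$ has no sentinel. A block with $m>\lambda$ has one with probability $1-\lambda/(2m)$. The sentinel is job $f+x$, where the *offset* $x$ belongs to
$$X=\{\lceil2\gamma m\rceil,\dots,m-1\}.$$
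By (1) it lies beyond the block. It also has a *depth* $d$, and it is due to receive $d\Delta$ units of service. Given $\theta$, the blocks make their choices independently.

- In the **ordinal version**, $x$ is uniform on $X$ and $d=\big((m-\lambda/2)/(\lambda|X|)\big)^2$.
- In the **numerical version**, define
$$H(v)=\sum_{x\in X}(1-xv)_+,\qquad Q=\int_0^\infty H^2,\qquad \mu(x,v)=\frac{2H(v)}{3Q}\,\mathbf 1[xv<1].\tag{2}$$
Draw $(x,v)\in X\times(0,\infty)$ with density $\mu$, and put $d=\sigma v$, where $\sigma=4(m-\lambda/2)^2/(9\lambda^2Q)$.

**Algorithm 1: Sentinel.** Jobs $1,2,\dots,n$ become *preferred* in turn, each until it completes.

1. *Numerical version.* At the start of a block, give its sentinel, if any, $d\Delta$ further units of service. Then run each preferred job alone. Raise an alarm if preferred job $i$ completes with service below $y_i$, or reaches service $y_i$ without completing.
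2. *Ordinal version.* The *record* is the largest service of any job preferred so far. The preferred job runs alone while it is below the record. Once at the record, it shares the machine with its block's sentinel, if any, in proportion $1:d$. Raise an alarm if the preferred job completes below the record.
3. *Both versions.* Raise an alarm if a sentinel completes. At the first alarm, switch permanently to Round Robin on the unfinished jobs.

In the ordinal version the record rises from $y_{f-1}$ to $y_l$ during a block, unless an alarm intervenes. When the record is $y_{f-1}+z$, the sentinel has received $dz$ in that block. So both versions give the sentinel $d\Delta$, one in advance and the other gradually.

### 3.2 THE SENTINEL DISTRIBUTION

**Lemma 3.** *Let $X=\{x_0,\dots,m-1\}$ with $1\le x_0<m$. Then $\mu$ in (2) is a probability density, and:*

*(a) $\mathbb E[xv]=\frac13$.*

*(b) For every nonnegative vector $(u_x)_{x\in X}$, $\ \Pr[v<u_x]\le\frac23\sqrt{G(u)/Q}$.*

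*(c) Each offset has probability at most $\frac1{3Q}\sum_{x\in X}\frac1x$.*

*(d) $\frac56|X|-x_0\sum_{x\in X}\frac1x\le Q\le\frac56|X|$.*

*Proof idea.* Integration by parts gives the normalization and (a). Cauchy–Schwarz gives (b), and expanding $H^2$ gives (d).

In a block with $m>\lambda$ we have $2\gamma m\le x_0\le3\gamma m$, so
$$Q=\tfrac56m\,\big(1-O(\gamma\log\lambda)\big).\tag{3}$$
The numerical depth is therefore at most $\sigma/x_0=O(\lambda^{-3/2})$. The ordinal depth is $O(\lambda^{-2})$. In particular $d\le\frac12$ always.

## 4 CONSISTENCY

Under a correct prediction no alarm occurs. The only excess cost is the sentinels' advance service, which delays the jobs ranked before them.

**Theorem 4 (Consistency).** *Sentinel has consistency at most $1+(c+O(\gamma\log\lambda))\lambda^{-3}$, where $c=\frac3{40}$ in the numerical version and $c=\frac{27}{128}$ in the ordinal version.*

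*Proof idea.* A block adds $xd\Delta$ to the cost, and its layer contributes about $m^2\Delta/2$ to the optimum. The expected ratio is proportional to $(m-\lambda/2)^3/m^4$, which is largest at $m=2\lambda$.

## 5 ROBUSTNESS

The prediction is now arbitrary. We split the cost before the alarm among the blocks. Most blocks are paid for by their own layer of the optimum. The others rely on their sentinels, and the random shift $\theta$ ensures that there is essentially at most one of these.

### 5.1 REDUCTION TO BLOCKS

Let $k$ be the first index with $p_k\ne y_k$, or $n$ if there is none. No job after $k$ becomes preferred. Put $e_i=\min\{p_i,y_i\}$ for $i\le k$, and $B=\Phi(p_{k+1},\dots,p_n)$. These quantities are deterministic. Let $e^I$ be the part of $e$ in the layer of block $I$. Lemma 2(a) gives
$$\sum_I\Phi(e^I)+B=\Phi(e)+B\le\mathrm{OPT}.\tag{4}$$
Here and below, only blocks with $f\le k$ are considered.

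Count only work done before an alarm. Let $W_I\le|e^I|$ be the work on preferred jobs while their service lies in the layer of $I$. Let $Z_I$ be the work on the sentinel during block $I$. Both kinds of work occur after jobs $1,\dots,f-1$ have finished, so at most $m$ jobs remain. Put $A_I=m(W_I+Z_I)$.

Total completion time is the integral of the number of unfinished jobs. Round Robin on the residual sizes costs at most $2\,\mathrm{OPT}$. Hence
$$\mathrm{ALG}\le\sum_IA_I+2\,\mathrm{OPT}.\tag{5}$$

### 5.2 EXPOSED BLOCKS

Call a block with $f\le k$ *exposed* if $m>\lambda$ and $k-l<4m/\lambda$.

**Lemma 5.** *A block that is not exposed has $A_I\le\lambda\Phi(e^I)$.*

**Lemma 6.** *An exposed block has $\mathbb E[A_I\mid\theta]\le\lambda\Phi(e^I)+\lambda B+O(\sqrt\lambda)\,\mathrm{OPT}$.*

*Proof idea.* All candidates for its sentinel lie after job $k$. If they are large enough to survive the test often, then $B$ is large enough to pay for the delay.

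**Lemma 7.** *The expected number of exposed blocks is at most $1+O(\gamma)$.*

*Proof idea.* A second exposed block requires a block boundary just before $k$.

**Theorem 8 (Robustness).** *Both versions of Sentinel are $(\lambda+O(\sqrt\lambda))$-robust.*

### 5.3 TIGHTNESS AND THE SEPARATION

**Theorem 9 (Lower bounds).** *As $R\to\infty$,*
$$R^3\varepsilon_{\rm num}(R)\ge\tfrac3{40}-O\big(\tfrac{\log R}R\big),\qquad R^3\varepsilon_{\rm ord}(R)\ge\tfrac3{20}-O\big(\tfrac{\log R}R\big).$$

*Proof idea.* Take about $2R$ jobs, the first of size $1$ and the others of tiny random sizes. The probability of seeing a completion by time $1$ is bounded by a multiple of the algorithm's excess cost on a correct instance of nearly unit jobs. An ordinal algorithm must also be consistent on jobs of size nearly $t$, for every $t<1$. Its detection probability then obeys a bound linear in $t$, and averaging over $t$ gives the factor two.

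**Corollary 10 (The randomized frontier near consistency one).** *As $R\to\infty$,*
$$\varepsilon_{\rm num}(R)=\frac{3/40+O(R^{-1/2}\log R)}{R^3},\qquad \frac{3/20-o(1)}{R^3}\le\varepsilon_{\rm ord}(R)\le\frac{27/128+o(1)}{R^3}.$$
*In particular, $\liminf_{R\to\infty}\varepsilon_{\rm ord}(R)/\varepsilon_{\rm num}(R)\ge2$.*

This follows from Theorems 4, 8 and 9 by taking $\lambda=R-C\sqrt R$ for a large constant $C$.

## 6 ROBUSTNESS TWO

At $R=2$ the restart in (5) is too expensive. By Lemma 1, we may lose only $|p|$ relative to Round Robin. We therefore use several sentinels and keep them level with the preferred job.

### 6.1 THE ALGORITHM

Let $s(a)=\lfloor\log_2a\rfloor$, and draw a uniformly random priority order on the jobs. For $1\le a<n$, let $\mathrm{Top}(a)$ be the $s(a)$ jobs of highest priority among the last $a$ jobs. The sentinels of phase $i$ are
$$V_i=\{i+1,\dots,n\}\cap\bigcup_{a\ge n-i}\mathrm{Top}(a),\qquad T_i=|V_i|.$$
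Thus $V_i\subseteq\{i+1\}\cup V_{i+1}$ and $V_n=\emptyset$.

To *level* a set of jobs, raise a level $z$ from $0$, and serve the set just enough that each member $j$ has service at least $\min\{z,p_j\}$. This is Round Robin on its least-served unfinished members.

**Algorithm 2: Leveled Sentinels.** For $i=1,\dots,n$:

1. Level $\{i\}\cup V_i$ until $z$ reaches $z_i$, the smallest size in this set. This moment is observable, because a job of that size has then completed.
2. The phase *succeeds* if $z_i=p_i\ge p_{i-1}$. If it fails, level all jobs until they complete, and stop.

By induction, after $i$ successful phases, jobs $1,\dots,i$ are complete, the jobs of $V_i$ have service $p_i$, and all other jobs have service $0$.

### 6.2 CONSISTENCY AND ROBUSTNESS

**Lemma 11 (Sentinel sets).** *The sequence $T_i$ is nonincreasing. Given $T_i$, the set $V_i$ is a uniform subset of $\{i+1,\dots,n\}$ of that size. For $a=n-i\ge1$ and $s=s(a)$, we have $T_i\ge s$ and*
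$$\mathbb E\,T_i\le\tau(a):=s+\Big(\frac a{2^{s+1}}\Big)^{s+1}+\frac a{6\cdot4^s}\le s+1 .$$

Suppose $g$ later jobs are large and $b$ are small. Then $t$ random sentinels miss all the small jobs with probability $\pi(g,b,t)=\binom gt/\binom{g+b}t$. The losses in this event are measured by
$$\alpha(g,b)=\max_t\ b(t+1)\,\pi(g,b,t),\qquad\beta(g,b)=\max_t\ (b-g+t)_+\,\pi(g,b,t),$$
where $t$ ranges over the integers with $s(g+b)\le t\le g+b$.

**Lemma 12 (Sampling inequality).** *For all integers $b\ge1$ and $g\ge0$, $\ \alpha(g,b)+\sum_{h=1}^g\beta(h,b)\le g+1$.*

**Theorem 13.** *Algorithm 2 uses only the ranking and is $2$-robust. Under a correct ranking,*
$$\mathbb E\,\mathrm{ALG}\le\min\Big\{\tfrac75\,\mathrm{OPT},\ \ \mathrm{OPT}+(1+\log_2n)\sum_jp_j\Big\}.$$

*Proof idea.* Under a correct ranking the excess cost is at most $\sum_iT_ip_i$. For robustness, compare with Round Robin at each service level $z$. Lemma 12 bounds the expected loss at that level by $N_p(z)$, whose integral is exactly the available slack $|p|$.

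## 7 CONCLUSION

For randomized algorithms, the numerical frontier has leading term $\frac3{40}R^{-3}$, and a ranking is asymptotically worse by a factor between $2$ and $45/16$. A ranking still gives consistency $\frac75$ at the best possible robustness. We have not determined the ordinal constant, the best consistency at $R=2$, or the frontier at intermediate $R$. Our algorithms abandon the prediction at the first detected error, and a smooth dependence on the error also remains open.

## A PROOFS

### A.1 PROOFS FOR SECTIONS 2 AND 3

**Proof of Lemma 2.** The part of $u$ in $(a,b]$ has $\Phi$-value $\int_a^bN_u(N_u+1)/2$, which gives (a). Part (b) follows from $\min\{u_i,u_j\}\ge u_iu_j/\Delta$. The sum in (c) equals $\int_0^\infty N_u(z)N_w(d\cdot z)\,\mathrm dz$. By Cauchy–Schwarz it is at most $\sqrt{G(u)G(w)/d}$, and the arithmetic–geometric mean inequality finishes the proof. ∎

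**Proof of Lemma 3.** For almost every $v$,
$$\sum_{x:\,xv<1}xv=-vH'(v),\qquad\#\{x:xv<1\}=H(v)-vH'(v).$$
Integration by parts gives $-\int vHH'=Q/2$. So $\mu$ has total mass $\frac2{3Q}(Q+Q/2)=1$, and $\mathbb E[xv]=\frac2{3Q}\cdot\frac Q2=\frac13$.

For (b), $\Pr[v<u_x]\le\frac2{3Q}\int HN_u\le\frac2{3Q}\sqrt{Q\,G(u)}$. For (c), each offset has probability at most $\frac2{3Q}\int H$, and $\int H=\sum_x\frac1{2x}$.

For (d), if $x'\le x$ then
$$\int_0^\infty(1-xv)_+(1-x'v)_+\,\mathrm dv=\frac1{2x}-\frac{x'}{6x^2}.$$
There are $2x-1$ ordered pairs of positive integers with maximum $x$, and their minima sum to $x^2$. Their integrals therefore sum to $\frac56-\frac1{2x}$. Restricting to $X$ removes $2(x_0-1)$ of these pairs, each contributing at most $\frac1{2x}$. What remains lies between $\frac56-\frac{x_0}x$ and $\frac56$. Sum over $x\in X$. ∎

### A.2 PROOF FOR SECTION 4

**Proof of Theorem 4.** Let $p=y$. By the end of a block, any later job has received at most $y_l/2$, because $d\le\frac12$ and the heights so far sum to $y_l$. So no sentinel completes, no alarm occurs, and the jobs complete in order.

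The service $d\Delta$ given to job $f+x$ precedes the completion of exactly $x$ jobs ranked before it. By Lemma 1, $\mathrm{ALG}-\mathrm{OPT}=\sum_Ixd\Delta$, where $xd=0$ for a block without a sentinel.

Fix $\theta$ and a block with $m>\lambda$. In the numerical version, Lemma 3(a) and (3) give
$$\mathbb E[xd]=\Big(1-\frac\lambda{2m}\Big)\frac\sigma3=\big(1+O(\gamma\log\lambda)\big)\,\frac8{45}\cdot\frac{(m-\lambda/2)^3}{\lambda^2m^2}.$$
In the ordinal version the mean offset is $(1+O(\gamma))m/2$ and $|X|=(1-O(\gamma))m$. The same formula then holds with $\frac12$ in place of $\frac8{45}$.

The function $(m-\lambda/2)^3/m^4$ has maximum $27/(128\lambda)$, attained at $m=2\lambda$. Since $\frac{16}{45}\cdot\frac{27}{128}=\frac3{40}$, both versions satisfy
$$\mathbb E[xd]\le\big(c+O(\gamma\log\lambda)\big)\lambda^{-3}\,\frac{m^2}2 .$$
In the interior of the block's layer, $N_p\ge m_l>(1-\gamma)m$. Hence $\sum_Im^2\Delta/2\le(1-\gamma)^{-2}\,\mathrm{OPT}$, and the theorem follows. ∎

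### A.3 PROOFS FOR SECTION 5

**Proof of Lemma 5.** Put $S=|e^I|$. If $m\le\lambda$, then $Z_I=0$ and $A_I\le\lambda S\le\lambda\Phi(e^I)$.

Otherwise $k-l\ge4m/\lambda$, and jobs $l,\dots,k-1$ all have $e^I_i=\Delta$. Therefore $Z_I\le\Delta\le S$ and $G(e^I)\ge(k-l)S$. It follows that $A_I\le2mS\le\lambda G(e^I)/2\le\lambda\Phi(e^I)$. ∎

**Proof of Lemma 6.** Condition on $\theta$. We may assume $\Delta>0$, since otherwise $A_I=0$. By (1), $k-f<\gamma m+4\gamma^2m\le2\gamma m$. So every candidate sentinel comes after $k$, and the vector $w=(p_{f+x})_{x\in X}$ satisfies $G(w)\le2B$.

Each offset has probability $O(1/(\gamma m))$. This is immediate in the ordinal version, and follows from Lemma 3(c) and (3) in the numerical one. Since $Z_I$ is at most the sentinel's size,
$$\mathbb E[mZ_I]=O(1/\gamma)\,|p|=O(\sqrt\lambda)\,\mathrm{OPT}.$$
It remains to prove $\mathbb E[mW_I]\le\lambda(\Phi(e^I)+B)$. Put $S=|e^I|$. The event that there is no sentinel contributes at most $\lambda S/2$.

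*Numerical version.* If there is a sentinel, then $W_I=0$ unless $\sigma v\Delta<w_x$. By Lemma 3(b), this event has probability at most
$$\frac23\sqrt{\frac{2B}{\sigma\Delta Q}}=\frac\lambda{m-\lambda/2}\sqrt{\frac{2B}\Delta}.$$
Using Lemma 2(b) in the last step,
$$\mathbb E[mW_I]\le\lambda\Big(\frac S2+S\sqrt{\frac{2B}\Delta}\Big)\le\lambda\Big(\frac S2+\frac{S^2}{2\Delta}+B\Big)\le\lambda\big(\Phi(e^I)+B\big).$$

*Ordinal version.* Suppose the sentinel has offset $x$. If $w_x/d<\Delta$, an alarm occurs before the record exceeds $y_{f-1}+w_x/d$. If $w_x/d\ge\Delta$, then every $e_i^I\le w_x/d$. In either case $W_I\le\sum_i\min\{e_i^I,w_x/d\}$. By Lemma 2(c) and the choice of $d$,
$$\mathbb E[mW_I]\le\frac{\lambda S}2+\frac{m-\lambda/2}{|X|}\cdot\frac{G(e^I)+2B}{2\sqrt d}=\lambda\big(\Phi(e^I)+B\big).\qquad∎$$

**Proof of Lemma 7.** One block contains $k$. Any other exposed block ends at some $l<k$, and by (1) it satisfies $m_l-m_k<4\gamma^2m\le6\gamma^2m_l$. Thus $m_l\le m_k/(1-6\gamma^2)$.

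A given $l<k$ ends a block with probability at most $(\ln m_l-\ln m_{l+1})/\gamma$. The sum of these bounds over the eligible $l$ telescopes to at most $-\ln(1-6\gamma^2)/\gamma=O(\gamma)$. ∎

**Proof of Theorem 8.** Lemmas 5–7 and (4) give
$$\mathbb E\sum_IA_I\le\lambda\Phi(e)+(1+O(\gamma))\big(\lambda B+O(\sqrt\lambda)\,\mathrm{OPT}\big)\le\big(\lambda+O(\sqrt\lambda)\big)\mathrm{OPT}.$$
Now apply (5). ∎

**Proof of Theorem 9.** Consider an $R$-robust, $(1+\varepsilon)$-consistent algorithm. Set
$$n=\lceil2R\rceil,\qquad\nu=\frac6{5n},\qquad h_j=\frac\nu{j-1}\ \ (2\le j\le n),\qquad\eta=\sum_{j\ge2}h_j=O\Big(\frac{\log R}R\Big).$$
For $0<t\le1$, let $y^t$ be the increasing instance $y^t_j=t+\sum_{i=2}^jh_i$. Its optimum is at most $(t+\eta)n(n+1)/2$. The prediction is fixed throughout: it is $y^1$ in the numerical model and the order $1,\dots,n$ in the ordinal model. Call $t$ *admissible* if this prediction is correct for $y^t$. In the numerical model $t=1$ is admissible, and in the ordinal model every $t\in(0,1]$ is.

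*What consistency allows.* Fix the random bits, and let $u_j(t)$ be the service of job $j$ at time $t\le1$ in the run on $y^1$. That run has no completion before time $1$. The run on any other instance agrees with it until time $1$ or its own first completion, whichever is earlier. In particular, the run on $y^t$ agrees with it until time $t$.

Consider a pair $i<j$ in the run on $y^t$. If $C_i\le C_j$, then $D_{i,j}+D_{j,i}\ge y^t_i+u_j(t)$. Otherwise $D_{j,i}=y^t_j\ge y^t_i+h_j$. By Lemma 1, the excess cost on $y^t$ is at least
$$\sum_{j\ge2}(j-1)\min\{u_j(t),h_j\}=\nu\sum_{j\ge2}\min\{u_j(t)/h_j,\,1\}.$$
So every admissible $t$ satisfies
$$\mathbb E\sum_{j\ge2}\min\{u_j(t)/h_j,\,1\}\le\Lambda(t+\eta),\qquad\text{where }\Lambda=\frac{\varepsilon\,n(n+1)}{2\nu}.\tag{6}$$

*A random instance.* Let $p_1=1$, and draw each $p_j$, $j\ge2$, uniformly from $(0,h_j)$. The draws are independent of each other and of the algorithm. Let $C_{\min}$ be the time of the first completion.

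For $t\le1$, the event $C_{\min}<t$ requires $p_j\le u_j(t)$ for some $j\ge2$. By a union bound, its probability is at most the left side of (6). In the numerical model this gives $\Pr[C_{\min}<t]\le\Lambda(1+\eta)$ for all $t\le1$. In the ordinal model it gives $\Pr[C_{\min}<t]\le\Lambda(t+\eta)$. Integrating over $t\in(0,1]$,
$$\mathbb E\,C_{\min}\ge1-\Lambda(\kappa+\eta),\tag{7}$$
where $\kappa=1$ in the numerical model and $\kappa=\frac12$ in the ordinal one.

*What robustness requires.* For distinct $i,j\ge2$,
$$\mathbb E\min\{p_i,p_j\}=\nu\int_0^\infty(1-(i-1)v)_+(1-(j-1)v)_+\,\mathrm dv.$$
Apply Lemma 1, and Lemma 3(d) with $X=\{1,\dots,n-1\}$:
$$\mathbb E\,\mathrm{OPT}\le1+2\sum_{j\ge2}\mathbb E\,p_j+\frac{\nu Q}2\le\frac32+\eta .$$
Since $\mathrm{ALG}\ge nC_{\min}$ and $n\ge2R$, robustness implies $\mathbb E\,C_{\min}\le\frac34+\frac\eta2$. Together with (7), this gives
$$\varepsilon\ge\frac{2\nu}{n(n+1)}\cdot\frac{1/4-\eta/2}{\kappa+\eta}=\frac3{40\,\kappa R^3}\Big(1-O\Big(\frac{\log R}R\Big)\Big).\qquad∎$$

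### A.4 PROOFS FOR SECTION 6

**Proof of Lemma 11.** Each set $\mathrm{Top}(a')\cap\{i+1,\dots,n\}$ with $a'\ge n-i$ is an initial segment of $\{i+1,\dots,n\}$ in priority order. Hence so is $V_i$, and $T_i\ge s(n-i)$. For $i+1<n$, the set $V_{i+1}$ is the larger of $V_i\setminus\{i+1\}$ and $\mathrm{Top}(n-i-1)$, so $T_{i+1}\le T_i$. The law of $V_i$ is invariant under permutations of $\{i+1,\dots,n\}$, which gives uniformity.

Suppose one of the last $a$ jobs belongs to $\mathrm{Top}(a')$ for some $a'\ge a$. It then also belongs to $\mathrm{Top}(\max\{a,2^{s(a')}\})$. So $V_i$ is covered by the sequence
$$\mathrm{Top}(a),\ \mathrm{Top}(2^{s+1}),\ \mathrm{Top}(2^{s+2}),\ \dots$$
whose sizes increase by one at each step.

The set $\mathrm{Top}(2^r)$ adds at most one new job to $V_i$, namely its member of lowest priority. For this to happen, that member must be among the last $a$ jobs, and the other $r-1$ members must lie in the suffix defining the previous set. The probability is at most $(a/2^{s+1})^{s+1}$ for $r=s+1$, and at most $(a/2^r)\,2^{-(r-1)}$ for $r\ge s+2$. Summing gives $\mathbb E\,T_i\le\tau(a)$.

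Finally, $a\le2^{s+1}-1$. The last two terms of $\tau(a)$ are therefore at most $1-2^{-s-1}$ and $\frac23\,2^{-s-1}$, so $\tau(a)\le s+1$. ∎

**Proof of Lemma 12.** Note that $\pi(g,b,t)=0$ when $t>g$. If $g=0$, only $t=0$ contributes. This forces $b=1$ and gives $\alpha=1$. Assume from now on that $g\ge1$.

*Step 1: $\beta(1,b)\le\frac23$, and $\beta(h,b)\le0.45$ for $h\ge2$.* For $h=1$ only $t=1$ contributes. This forces $b\le2$, and the value is $b/(b+1)$. Also $\beta(2,1)=\frac13$.

In the remaining cases $a=h+b\ge4$ and $s=s(a)\ge2$. Let $s\le t\le h$ and $w=2h-t+1$. In the product $\pi=\prod_{j=0}^{t-1}\frac{h-j}{a-j}$, pair the factors $j$ and $t-1-j$. This gives $\pi\le\big(w/(2a+1-t)\big)^t$. Since $b-h+t=a+1-w$, maximizing over $w\ge0$ yields
$$(b-h+t)_+\,\pi\le\psi(a,t):=\frac{(a+1)^{t+1}\,t^t}{(t+1)^{t+1}(2a+1-t)^t}.$$
The second derivative of $\ln\psi$ in $t$ is
$$\frac1t-\frac1{t+1}+\frac2{2a+1-t}+\frac t{(2a+1-t)^2}>0,$$
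so it suffices to check $t=a$ and $t=s$. First, $\psi(a,a)=(a/(a+1))^a<0.41$. Next, $\partial_a\psi(a,s)$ has the sign of $2a+1-s^2-2s$, which is positive for $a\ge2^s$. Therefore
$$\psi(a,s)\le\psi(2^{s+1}-1,s)=\frac{2s^s}{(s+1)^{s+1}}\Big(1-\frac{s+1}{2^{s+2}}\Big)^{-s}.$$
For $s=2$ this equals $\frac8{27}\big(\frac{16}{13}\big)^2<0.45$. For $s\ge3$, Bernoulli's inequality bounds it by $\frac{27}{128}\cdot\frac85<0.45$. Consequently
$$\sum_{h=1}^g\beta(h,b)\le\tfrac23+0.45(g-1).$$

*Step 2: $\alpha(g,b)\le\frac43+0.55(g-1)$.* Now put $a=g+b$ and $q=g/a$. For $1\le t\le g$,
$$b(t+1)\pi\le g(t+1)(1-q)q^{t-1}\le c_t\,g,\qquad c_t=\Big(1+\frac1t\Big)\Big(1-\frac1t\Big)^{t-1}.$$
The sequence $c_t$ decreases, with $c_2=0.75$, $c_3<0.6$ and $c_4<0.55$. The target bound exceeds $0.55g+0.78$. The condition $t\ge s(a)$ means $a<2^{t+1}$, and we distinguish four cases.

- If $t\ge4$, the value is at most $0.55g$.
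- If $t=3$, then $g\le14$, and $0.6g\le0.55g+0.7$.
- If $t=2$, then $a\le7$. For $g\le3$ we have $0.75g\le0.55g+0.6$. For the six pairs $(g,b)$ with $g\ge4$, the exact value $3bg(g-1)/(a(a-1))$ is at most $\frac{20}7<0.55\cdot4+0.78$.
- If $t=1$, then $a\le3$, and the value is $2bg/a\le\frac43$.

Adding the bounds of the two steps gives $g+1$. ∎

**Proof of Theorem 13.**

*Consistency.* A successful phase $i$ ends at time $p_1+\dots+p_i+T_ip_i$, and this bounds $C_i$. Under a correct ranking every phase succeeds, so
$$\mathbb E\,\mathrm{ALG}-\mathrm{OPT}\le\sum_{i<n}\tau(n-i)\,p_i=\sum_i(p_i-p_{i-1})\sum_{a=1}^{m_i-1}\tau(a).$$
The additive bound follows from $\tau(a)\le1+\log_2n$.

Since $\mathrm{OPT}=\sum_i(p_i-p_{i-1})\,m_i(m_i+1)/2$, the factor $\frac75$ follows once we show $\sum_{a<m}\tau(a)\le m(m+1)/5$ for all $m$. Direct evaluation gives:

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
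|---|---|---|---|---|---|---|---|---|
| upper bound on $\sum_{a<m}\tau(a)$ | 0.67 | 2.01 | 3.70 | 5.87 | 8.17 | 10.66 | 13.41 | 16.50 |
| $m(m+1)/5$ | 1.2 | 2.4 | 4 | 6 | 8.4 | 11.2 | 14.4 | 18 |

For $a\ge9$ we have $\tau(a)\le s(a)+1\le2(a+1)/5$, so induction covers all larger $m$.

*Robustness: comparison with Round Robin.* Let $K$ be the failed phase, with $K=n+1$ if none fails. For $r\ge K$, let $u_r\le p_r$ be the service of job $r$ at the end of phase $K$. A job $j\ge K$ is complete by the time the final leveling reaches $p_j$. Hence
$$C_j\le\sum_{i<K}p_i+\sum_{r\ge K}\Big(\min\{p_r,p_j\}+(u_r-p_j)_+\Big).$$
Add these bounds to those for the successful phases, and subtract $G(p)=2\,\mathrm{OPT}-|p|$:
$$\mathrm{ALG}-G(p)\le\sum_{i<K}\Big((n-i+T_i)p_i-2\sum_{j>i}\min\{p_i,p_j\}\Big)+\sum_{j,r\ge K}(u_r-p_j)_+ .$$
With $g_i(z)=\#\{j>i:p_j>z\}$, the right side equals $\int_0^\infty L(z)\,\mathrm dz$, where
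$$L(z)=\sum_{i<K:\ p_i>z}\big(n-i+T_i-2g_i(z)\big)+\#\{r\ge K:u_r>z\}\cdot\#\{j\ge K:p_j\le z\}.$$
It suffices to show $\mathbb E\,L(z)\le N_p(z)$ for every $z>0$, because $\int N_p=|p|$.

*Robustness: one level.* Fix $z$. Call a job *large* if its size exceeds $z$, and *small* otherwise. If no job is large, then $L(z)=0$. Otherwise let $i_0$ be the first large job. It is followed by $g=N_p(z)-1$ large jobs and some number $b$ of small jobs.

Call phase $i$ *high* if it is executed and $z_i>z$. In a high phase all of $\{i\}\cup V_i$ is large. Every successful phase $i\ge i_0$ is high, since $z_i=p_i\ge p_{i_0}$. If no phase is high, then $L(z)=0$. Otherwise the high phases form an interval $i_0,\dots,i_1$ with $i_1\in\{K-1,K\}$.

For $i$ in this interval, jobs $i_0,\dots,i$ are all large. So $g_i=g-(i-i_0)$ and $n-i=g_i+b$. If $i<K$, its summand in $L(z)$ is $b-g_i+T_i$. This is at most $b$, since $T_i\le g_i$.

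A job $r\ge K$ with $u_r>z$ passed level $z$ in a high phase. Since $V_i\subseteq\{i+1\}\cup V_{i+1}$, it belongs to $\{i_1\}\cup V_{i_1}$. If $i_1=K$, the product in $L(z)$ is thus at most $b(1+T_{i_1})$. If $i_1=K-1$, the product is at most $bT_{i_1}$, and the summand of $i_1$ is at most $b$. As $T_{i_1}\le T_{i_0}$, both cases give
$$L(z)\le b(1+T_{i_0})+\sum_{i_0\le i<i_1}(b-g_i+T_i).\tag{8}$$
If $b=0$, this is at most $0$. Suppose $b\ge1$.

The first term of (8) arises only when all of $V_{i_0}$ is large. Conditioning on $T_{i_0}$ and using Lemma 11, its expected contribution is at most $\alpha(g,b)$.

The summand of $i$ can arise only if jobs $i_0,\dots,i+1$ are all large. This condition is deterministic, and the indices satisfying it have distinct values $g_i\in\{1,\dots,g\}$. The summand also requires all of $V_i$ to be large. Conditioning on $T_i$ bounds its expected contribution by $\beta(g_i,b)$.

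Lemma 12 now gives
$$\mathbb E\,L(z)\le\alpha(g,b)+\sum_{h=1}^g\beta(h,b)\le g+1=N_p(z).$$
Integrating over $z$ yields $\mathbb E\,\mathrm{ALG}\le G(p)+|p|=2\,\mathrm{OPT}$. ∎
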